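\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Recovery Threshold of Nonconvex Sparse Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse spectral clustering (SSC) adds an entrywise $\ell_1$ penalty to spectral clustering in order to make the estimated projection matrix block diagonal. Algorithms for the original nonconvex model are motivated by the belief that it clusters better than its convex relaxation. We determine when this belief is correct for exact recovery in the stochastic block model with $C$ clusters of size $m=n/C$ and comparable edge probabilities $p>q$. Up to logarithmic factors, the threshold of nonconvex SSC for the signal-to-noise ratio $m(p-q)^2/p$ is $\min\{C,\sqrt C+1/p\}$, whereas that of the convex relaxation is $C$. The lower bounds hold for every penalty parameter, provided $p$ is below an absolute constant. In dense graphs the nonconvex model therefore recovers clusters of size about $n^{1/3}$ and no smaller, while the relaxation needs size $n^{1/2}$. We also find the threshold for every intermediate rank constraint. The main tool is a new bound on the correlation of a random graph with a sparse positive semidefinite matrix of given rank. Finally, we prove that adding a large constant to the affinities brings nonconvex SSC within a constant factor of the information-theoretic limit, and that no such shift repairs the convex relaxation.
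\end{abstract}

\section{Introduction}

Spectral clustering \citep{shi2000,ng2002} divides $n$ samples into $C$ groups using a symmetric nonnegative affinity matrix $S$. Let $D$ be the diagonal matrix of the row sums $d_1,\ldots,d_n$ of $S$, and let $L=I-D^{-1/2}SD^{-1/2}$. The method computes the bottom $C$ eigenvectors $U$ of $L$ and then clusters the rows of $U$. For perfectly separated data $UU^\top$ is block diagonal, but noise destroys this structure. Sparse spectral clustering (SSC) \citep{lu2016,lu2018} tries to restore it by solving
\begin{equation}\label{SSC}
\min_{U\in\br^{n\times C}}\ \inp{UU^\top}{L}+\lambda\|UU^\top\|_1,\quad\text{s.t. } U^\top U=I_C .
\end{equation}
\citet{lu2016} replaced \eqref{SSC} by the convex relaxation
\begin{equation}\label{convex}
\min_P\ \inp{P}{L}+\lambda\|P\|_1,\quad\text{s.t. } 0\preceq P\preceq I,\ \Tr(P)=C .
\end{equation}
\citet{wang2020} designed a manifold proximal linear method (ManPL) for \eqref{SSC} itself and proved that its limit points are stationary. Their experiments gave better clusterings than the relaxed and smoothed models, and they attributed this to solving the original problem.

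That explanation rests on a statistical premise which, to our knowledge, has not been examined. Does the solution of \eqref{SSC} have the block structure for which the penalty was introduced? Does it have this structure on data for which the solution of \eqref{convex} does not? We answer both questions in the stochastic block model, with an arbitrary number of clusters. Table \ref{tab} summarizes the answer.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Method & Threshold for $m(p-q)^2/p$ & Cluster size, dense case\\\hline\hline
Convex relaxation \eqref{convex} & $C$ & $n^{1/2}$\\\hline
Nonconvex SSC \eqref{SSC} & $\min\{C,\ \sqrt C+1/p\}$ & $n^{1/3}$\\\hline
Nonconvex SSC, shifted affinities & $\log n$ & $\log n$\\\hline
Any estimator \citep{chenxu2016} & $\log n$ & $\log n$\\\hline
\end{tabular}
\caption{Exact recovery thresholds. The first two rows hold up to logarithmic factors and the last two up to constants. In the dense case $p=2q$ is a small constant.}\label{tab}
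\end{table}

{\bf Our contributions} are the following.
\begin{enumerate}
\item[(i)] We prove upper and lower bounds, matching up to logarithmic factors, for exact recovery by \eqref{SSC}, by \eqref{convex}, and by every rank-constrained model between them (Section \ref{sec:threshold}).
\item[(ii)] We bound the correlation of a random graph with a positive semidefinite matrix in terms of its $\ell_1$ norm, trace and rank. The fourth root of the rank in this bound is the source of the new threshold (Section \ref{sec:noise}).
\item[(iii)] We show that, after a constant is added to the affinities, the solutions of \eqref{SSC} are exactly block diagonal on every graph, and are statistically optimal up to a constant in the block model (Section \ref{sec:shift}).
\end{enumerate}

{\bf Notation.} The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_\op$ is the spectral norm. We write $|Z|$ and $Z_-$ for the entrywise absolute value and negative part, $\one_T$ for the indicator vector of a set $T$, and $J=\one\one^\top$. Given a partition of the vertices, $Z_\inn$ is the block diagonal part of $Z$ and $Z_\out=Z-Z_\inn$. We put $\ell=\log n$ and assume that $n$ exceeds an absolute constant. The letters $K,c$ denote positive absolute constants that may change from line to line.

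\section{The Exact Recovery Threshold of SSC}\label{sec:threshold}

Let $V_1,\ldots,V_C$ be a partition of the $n$ vertices into $C\ge2$ clusters of size $m$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean $p$ within a cluster and mean $q$ between clusters. Throughout the paper
\[
p/2\le q<p\le1/2,\qquad \delta=p-q,\qquad s=m\delta^2/p .
\]
In this section $S=A$. The goal of SSC, as described by \citet{wang2020}, is that $U_{ik}\ne0$ precisely when sample $i$ lies in cluster $k$.

\begin{definition}
A matrix $P$ is \emph{ideal} if $P=\sum_{k=1}^Cu_ku_k^\top$, where $u_k$ is a unit vector whose support is exactly $V_k$.
\end{definition}

An ideal solution displays the clusters in its pattern of zeros, so no rounding step is needed.

Other estimators are well understood in this model. \citet{chenxu2016} showed that exact recovery is impossible when $s\le c\ell$, and that maximum likelihood succeeds when $s\ge K\ell$. They also showed that a convexified maximum likelihood estimator has its threshold at $s\asymp C+\ell$. Spectral clustering is analyzed by \citet{lei2015} and \citet{zhang2023}, and a projected power method by \citet{wang2021}. \citet{liang2026} study penalized problems on the Grassmann manifold when the penalty is small compared with an eigengap.

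The closest precedent for the effect of a rank constraint is sparse principal component analysis, where \eqref{convex} is known as the Fantope relaxation \citep{vu2013}. For a single component, \citet{amini2009} proved that the relaxation is statistically optimal whenever its solution has rank one. \citet{krauthgamer2015} proved that this condition fails once the sparsity is too large. One might therefore expect the rank constraint to make \eqref{SSC} statistically optimal. We show that with many clusters it does not.

We treat \eqref{SSC} and \eqref{convex} together. For $C\le R\le n$ consider
\begin{equation}\label{PR}
\min_{P\in\cP_R}\ F(P)\equiv\inp{P}{L}+\lambda\|P\|_1,\qquad
\cP_R=\{0\preceq P\preceq I:\ \Tr(P)=C,\ \mathrm{rank}(P)\le R\}.
\end{equation}
The set $\cP_C$ consists of the projections $UU^\top$, so $R=C$ gives \eqref{SSC}. The choice $R=n$ gives \eqref{convex}. A solution always means a global minimizer. Our main result follows; all theorems are proved in Appendix \ref{sec:proofs}.

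\begin{theorem}\label{thm:main}
There are absolute constants $K_0,c_0,p_0>0$ such that, for every $C\le R\le n$, each of the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] Suppose that
\[
s\ge K_0\min\bigl\{C+\ell,\ (\sqrt R+1/p)\,\ell^4\bigr\},
\]
and let $\lambda=(p+q)/(2d)$, where $d=(m-1)p+(n-m)q$. Then \eqref{PR} has a unique solution $Q$, and $Q$ is ideal. Moreover,
\begin{equation}\label{growth}
F(P)-F(Q)\ge\frac{\delta}{16d}\bigl(\|P_\out\|_1+m\|P-Q\|_F^2\bigr)\qquad\text{for all }P\in\cP_R .
\end{equation}
\item[(b)] Suppose that $p\le p_0$ and
\[
\ell\le s\le c_0\min\bigl\{C,\ \sqrt R+1/p\bigr\}/\ell^2 .
\]
Then, simultaneously for all $\lambda\ge0$, no solution of \eqref{PR} is ideal.
\end{enumerate}
\end{theorem}

Part (b) also covers a parameter $\lambda$ that is tuned on the data. Taking $R=C$ and comparing exponents gives the phase diagram of SSC.

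\begin{corollary}\label{cor}
Fix $0\le\alpha<\beta<1$, and let $p=2q=p_0n^{-\alpha}$ and $m=n^{\beta+o(1)}$. Define
\[
\beta^*(\alpha)=\begin{cases}(1+2\alpha)/3,&0\le\alpha\le1/4,\\ 2\alpha,&1/4\le\alpha\le1/3,\\ (1+\alpha)/2,&1/3\le\alpha<1.\end{cases}
\]
With probability tending to one, \eqref{SSC} has an ideal solution $UU^\top$ for some $\lambda$ if $\beta>\beta^*(\alpha)$, and for no $\lambda$ if $\beta<\beta^*(\alpha)$.
\end{corollary}

For the convex relaxation the critical exponent is $(1+\alpha)/2$ for every $\alpha$, by Theorem \ref{thm:main}(a) and Theorem \ref{thm:shift}(b) below. On this scale, keeping the nonconvex constraint helps exactly when $p\gg n^{-1/3}$.

Inequality \eqref{growth} bounds the error of any feasible point, such as the output of ManPL, by its optimality gap. We do not claim that ManPL reaches the global minimum. Indeed, \citet{chenxu2016} conjecture that no polynomial-time method succeeds far below $s\asymp C$. If they are right, Theorem \ref{thm:main}(a) shows that \eqref{SSC} is hard on average wherever it improves polynomially on \eqref{convex}.

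\section{A Noise Inequality for Sparse Low-Rank Matrices}\label{sec:noise}

Theorem \ref{thm:main} depends on how well a feasible matrix can fit the noise $A-\EE A$. For a matrix of rank one, the standard bound on sparse eigenvalues gives a correlation of at most $K(\ell\,\|X\|_1\Tr(X))^{1/2}$. With no rank constraint, multiplying the $\ell_1$ bound by the spectral bound gives $Kn^{1/4}(\|X\|_1\Tr(X))^{1/2}$. The following inequality interpolates between these two cases and accounts for the density of the graph.

\begin{theorem}\label{thm:noise}
Let $E$ be a symmetric $n\times n$ matrix with zero diagonal. Assume that its entries above the diagonal are independent, have mean zero and variance at most $p$, and are bounded by $1$ in absolute value. Fix $1\le R\le n$. With probability at least $1-n^{-3}$, every $X\succeq0$ of rank at most $R$ satisfies
\begin{equation}\label{noise}
|\inp{E}{X}|\le K\ell^2\Bigl(\sqrt{(1+p\sqrt R)\,\|X\|_1\,\Tr(X)}+\sqrt R\,\Tr(X)\Bigr).
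\end{equation}
\end{theorem}

No incoherence of $X=UU^\top$ is assumed, and the difficulty lies in the entries that pair a long row of $U$ with a short one. We first describe $X$ coarsely by the signs of random projections, as in \citet{charikar2002}. We refine this description until it takes as many bits as writing down the long rows in full. We then fix the long rows, so that $X$ becomes linear in the short rows. The Cauchy--Schwarz inequality charges the remaining noise to the $\ell_1$ norm of the Gram matrix of the short rows.

Both terms in $1+p\sqrt R$ correspond to real competitors of the ideal solution, which we construct to prove Theorem \ref{thm:main}(b). The term $1$ comes from disjoint stars, each consisting of a hub vertex and some of its neighbors. The term $p\sqrt R$ comes from about $R$ hubs that share all the other vertices. Each of those vertices is represented by its centered adjacency vector to the hubs, and two such vectors have an inner product of order only $p\sqrt R$.

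\section{A Shifted Affinity Matrix for Optimal Recovery}\label{sec:shift}

The competitors just described have negative entries, which the penalty does not charge enough. The charge can be raised by using the affinity matrix $S=A+\kappa J$. Small shifts of this form were introduced by \citet{amini2013} to regularize spectral clustering. A large shift has a different effect on SSC.

The \emph{partition matrix} of a partition into nonempty sets $T_1,\ldots,T_C$ is $\Pi=\sum_k\one_{T_k}\one_{T_k}^\top/|T_k|$. Partition matrices are the nonnegative projections that fix $\one$, and maximizing $\inp A\Pi$ over them is the kernel $K$-means problem \citep{peng2007}. Exact penalties for nonnegative orthogonality constraints were studied by \citet{jiang2023}. It turns out that \eqref{SSC} contains such a penalty.

\begin{theorem}\label{thm:penalty}
Let $A\in[0,1]^{n\times n}$ be any symmetric matrix, and let $S=A+\kappa J$ with $\kappa\ge n^{20}$. Take $\lambda=1/(2n)$. Then every solution of \eqref{SSC} satisfies $UU^\top=\sum_{k=1}^Cu_ku_k^\top$, where the $u_k$ are nonnegative unit vectors whose supports partition the vertices. The matrix $\Pi$ of this partition maximizes $\inp A\Pi$ up to an additive error of $n^{-3}$.
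\end{theorem}

We have not optimized the exponent $20$. Note that $\lambda$ and $\kappa$ do not depend on $p$ or $q$. In the block model, the shift widens the separation between \eqref{SSC} and \eqref{convex}.

\begin{theorem}\label{thm:shift}
Let $A$ be as in Section \ref{sec:threshold} and $S=A+\kappa J$. For suitable absolute constants $K_0,c_0,p_0$, each of the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] If $s\ge K_0\ell$, $\kappa\ge n^{20}$ and $\lambda=1/(2n)$, then $UU^\top$ is ideal for every solution of \eqref{SSC}.
\item[(b)] If $p\le p_0$ and $\ell\le s\le c_0C/\ell$, then, simultaneously for all $\kappa,\lambda\ge0$, no solution of \eqref{convex} is ideal.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We determined the exact recovery threshold of nonconvex SSC, of its convex relaxation, and of all rank constraints between them. In dense graphs the rank constraint lowers the required signal-to-noise ratio from $C$ to $\sqrt C$, and a shift of the affinities lowers it to $\log n$. When $p\le1/C$, the rank constraint alone gains at most logarithmic factors.

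Our bounds for the unshifted model are separated by a power of $\log n$, and they assume clusters of equal size. The lower bounds require $p\le p_0$. They rule out ideal solutions, but not recovery by post-processing a solution that is not ideal.

\appendix

\section{Preliminaries}

An event holds \emph{with high probability} if it fails with probability at most $Kn^{-3}$. Each proof uses a bounded number of such events. The constants $K_0,c_0,p_0$ are chosen last, and $K,c$ do not depend on them.

\subsection{Concentration Inequalities}

\begin{lemma}[Talagrand's inequality; {\citealp[Theorem 1.1]{klein2005}}]\label{lem:tal}
Let $\xi$ be a vector of independent variables with mean zero, variance at most $v$, and absolute value at most $1$. Let $\mathcal T$ be a set of vectors $y$ with $\|y\|_2\le\sigma$ and $\|y\|_\infty\le b$, and let $\Xi=\sup_{y\in\mathcal T}\inp y\xi$. For $x>0$, with probability at least $1-e^{-x}$,
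\[
\Xi\le2\,\EE\Xi+K(\sigma\sqrt{vx}+bx).
\]
\end{lemma}

When $\mathcal T$ is a single point, $\EE\Xi=0$ and this is Bernstein's inequality.

\begin{lemma}[\citealp{bandeira2016}]\label{lem:bvh}
Let $Z$ have at most $n$ rows and columns. Suppose that its entries are independent (up to symmetry, if $Z$ is symmetric), have mean zero, and are bounded by $1$ in absolute value. If the variances in each row and each column sum to at most $v$, then $\|Z\|_\op\le K(\sqrt v+\sqrt\ell)$ with probability at least $1-n^{-5}$.
\end{lemma}

\subsection{Basic Estimates for the Block Model}

All our statements about the block model have $s\ge\ell$. Put $\theta=m\delta$ and $\zeta=\sqrt{\ell/s}\le1$. Since $\delta\le p/2$,
\begin{equation}\label{ids}
\theta^2=smp,\qquad \delta\theta=sp,\qquad \delta n=C\theta,\qquad mp\ge2\theta\ge4s,\qquad \zeta\theta=\sqrt{mp\ell}\ge\ell .
\end{equation}
Let $E=A-\EE A$, and note that $\EE A=\delta J_\inn+qJ-pI$. By the two lemmas, with high probability, for all $i$ and $k$,
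\begin{gather}
\Bigl|\sum_jE_{ij}\Bigr|\le K\sqrt{np\ell},\qquad \Bigl|\sum_{j\in V_k}E_{ij}\Bigr|\le K\zeta\theta,\qquad \sum_{j\in V_k}E_{ij}^2\le Kmp,\label{rows}\\
\|E\|_\op+\|E_\out\|_\op\le K\sqrt{np},\qquad \|E_\inn\|_\op\le K\sqrt{mp}.\label{ops}
\end{gather}
We use these estimates without further comment.

For $S=A+\kappa J$ with $\kappa\ge0$, every vertex has the same expected degree $d\ge n(p+\kappa)/4$. Let $\Gamma$ be the diagonal matrix with entries $\Gamma_i=\sqrt{d/d_i}$, and put $W=\Gamma S\Gamma$ and $\tau=\lambda d$. On $\cP_R$ we have $F=C-\Phi/d$, where
\[
\Phi(P)=\inp WP-\tau\|P\|_1 .
\]
Thus the solutions are the maximizers of $\Phi$. In all our applications $\zeta/\sqrt C$ is smaller than any prescribed constant. Then \eqref{rows} gives, for every $\kappa\ge0$,
\begin{equation}\label{eps}
|\Gamma_i\Gamma_j-1|\le\varepsilon:=\frac{K\sqrt{np\ell}}{n(p+\kappa)},\qquad (p+\kappa)\varepsilon\le K\zeta\delta,\qquad \varepsilon\le K\zeta/\sqrt C .
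\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Analysis of the Noise (Theorem \ref{thm:noise})}

Put $\gamma=1+p\sqrt R$. For $0<a\le1$ and $\Lambda\ge1$, let $\cU(a,\Lambda)$ be the finite set of pairs $(U_1,U_2)$ of $n\times R$ matrices such that:
\begin{itemize}
\item both have entries in $n^{-4}\mathbb Z$, Frobenius norm at most $1$, and rows of norm at most $a$;
\item $U_1$ has at most $4/a^2$ nonzero rows;
\item $\|U_1U_2^\top\|_1\le\Lambda$ and $\|U_2U_2^\top\|_1\le\Lambda$.
\end{itemize}
There are at most $\exp(KR\ell/a^2)$ possible first factors $U_1$. In this subsection $Z$ is an $n\times n$ matrix with independent entries of mean zero, variance at most $p$, and absolute value at most $1$.

\begin{lemma}\label{lem:sketch}
For $0<t\le a^2$ there is a set $\cN_t$ of at most $\exp(K\ell a^2/t^2)$ matrices with the following property. For each $(U_1,U_2)\in\cU(a,\Lambda)$ and $Y=U_1U_2^\top$, some $Y_t\in\cN_t$ satisfies $\|Y-Y_t\|_\infty\le t$ and vanishes wherever $|Y_{ij}|\le t/3$.
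\end{lemma}

\begin{proof}
The squared norms of the rows of $U_1$ and $U_2$ sum to at most $2$. Call a row $x$ active if $a\|x\|_2>t/3$. There are at most $18a^2/t^2$ active rows. Let $g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\br^R$. For each active row $x$, record its position, its squared norm, and the signs of $\inp x{g_j}$ for
\[
j\le h_x:=\lceil K_1\ell a^2\|x\|_2^2/t^2\rceil .
\]
The squared norm is a multiple of $n^{-8}$, so it takes $K\ell$ bits. The whole record has at most $K\ell a^2/t^2$ bits.

Let $x,y$ be active rows with $\|x\|_2\ge\|y\|_2$. Each of their first $h_y$ signs differs with probability $\angle(x,y)/\pi$. If $K_1$ is a large constant, Hoeffding's inequality shows that these signs estimate the angle within $t/(3a\|y\|_2)$, with probability at least $1-n^{-3}$. This estimates $\inp xy$ within $t/3$, because $\|x\|_2\le a$. If one of the two rows is inactive, the estimate $0$ has error at most $t/3$.

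Hence for some choice of the $g_j$ all entries of $Y$ are estimated within $t/3$. The estimates are functions of the record alone. Replacing by zero every estimate of absolute value at most $2t/3$ gives $Y_t$.
\end{proof}

The next lemma treats a fixed first factor.

\begin{lemma}\label{lem:fixed}
Fix $U_1\in\br^{n\times R}$ with $\|U_1\|_F\le1$. Then
\[
\EE\sup\bigl\{\inp Z{U_1U_2^\top}:\ \|U_2\|_F\le1,\ \|U_2U_2^\top\|_1\le\Lambda\bigr\}\le K\ell\bigl(\sqrt{\gamma\Lambda}+\sqrt R\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the column space of $U_1$, and let $z_1,\ldots,z_n$ be the columns of $Z$. By the Cauchy--Schwarz inequality,
\[
\inp Z{U_1U_2^\top}^2\le\|\Pi ZU_2\|_F^2=\inp{Z^\top\Pi Z}{U_2U_2^\top}\le\max_k\|\Pi z_k\|_2^2+\Lambda\max_{j\ne k}|\inp{z_j}{\Pi z_k}| .
\]
We have $\EE\|\Pi z_k\|_2^2\le pR$. Apply Lemma \ref{lem:tal} to the unit ball of the range of $\Pi$, and to each row of $\pm\Pi$. With high probability, for all $k$,
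\[
\|\Pi z_k\|_2\le K(\sqrt{pR}+\ell),\qquad \|\Pi z_k\|_\infty\le K\ell .
\]
Bernstein's inequality, conditionally on $z_k$, then gives with high probability, for all $j\ne k$,
\[
|\inp{z_j}{\Pi z_k}|\le K\bigl(\sqrt{p\ell}\,(\sqrt{pR}+\ell)+\ell^2\bigr)\le K\gamma\ell^2 .
\]
On the exceptional event both maxima are at most $n$. Taking expectations and using Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
With probability at least $1-n^{-5}$, every $(U_1,U_2)\in\cU(a,\Lambda)$ satisfies
\[
\inp Z{U_1U_2^\top}\le K\ell\bigl(\sqrt{\gamma\Lambda}+\sqrt R\bigr).
\]
\end{lemma}

\begin{proof}
Put $t_j=2^{-j}a^2$, and choose $j_*\ge0$ with $\sqrt R\le2^{j_*}<2\sqrt R$. For each pair, fix approximations $Y_{t_j}$ to $Y=U_1U_2^\top$ as in Lemma \ref{lem:sketch}. We may take $Y_{t_0}=0$, since $\|Y\|_\infty\le a^2$.

The increment $Y_{t_j}-Y_{t_{j-1}}$ has entries at most $3t_j$ in absolute value. It is supported on the at most $3\Lambda/t_j$ positions where $|Y|>t_j/3$, so its squared Frobenius norm is at most $27t_j\Lambda$. There are at most $\exp(K\ell a^2/t_j^2)$ possible increments, and $a^2/t_j^2\ge1$. Apply Bernstein's inequality with $x$ a large constant multiple of $\ell a^2/t_j^2$, and take a union bound. With probability at least $1-n^{-7}$, all these increments satisfy
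\[
\inp Z{Y_{t_j}-Y_{t_{j-1}}}\le K\bigl(\sqrt{p\Lambda\ell\,2^j}+\ell\,2^j\bigr).
\]
Summing over $j\le j_*$ and writing $t=t_{j_*}$, we get
\begin{equation}\label{coarse}
\inp Z{Y_t}\le K\ell\bigl(\sqrt{\gamma\Lambda}+\sqrt R\bigr).
\end{equation}

The remainder satisfies $|Y-Y_t|\le\min\{t,3|Y|\}$ entrywise, so $\|Y-Y_t\|_F^2\le3t\Lambda$. Group the pairs according to the value of $(U_1,Y_t)$. Since $a^2/t^2\le4R/a^2$, there are at most $\exp(KR\ell/a^2)$ groups. Let $\Xi$ be the maximum of $\inp Z{Y-Y_t}$ over one group. The matrix $Y_t$ is constant on the group and $\EE\inp Z{Y_t}=0$, so Lemma \ref{lem:fixed} bounds $\EE\Xi$.

Apply Lemma \ref{lem:tal} with $x$ a large constant multiple of $R\ell/a^2$. Then $tx\le K\ell\sqrt R$. With probability at least $1-n^{-7}$, every group satisfies
\[
\Xi\le2\,\EE\Xi+K\bigl(\sqrt{p\Lambda tx}+tx\bigr)\le K\ell\bigl(\sqrt{\gamma\Lambda}+\sqrt R\bigr).
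\]
Adding \eqref{coarse} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Write $E=Z+Z^\top$ with $Z$ strictly upper triangular. Apply Lemma \ref{lem:chain} to $\pm Z$ and $\pm Z^\top$, for all powers of two $a\in[n^{-4},1]$ and $\Lambda\in[1,4n]$. With probability at least $1-n^{-3}$, this bounds $|\inp E{U_1U_2^\top}|$ on all the sets $\cU(a,\Lambda)$.

By homogeneity assume $\Tr(X)=1$, so that $1\le\|X\|_1\le n$. Take an $n\times R$ Gram factor of $X$, round its entries toward zero to $n^{-4}\mathbb Z$, and call the result $U$. Then $\|U\|_F\le1$ and $\|X-UU^\top\|_1\le1$. It therefore suffices to bound $\inp E{UU^\top}$. Choose a power of two $\Lambda$ with $\|UU^\top\|_1\le2\|X\|_1\le\Lambda\le4\|X\|_1$.

Let $U_{\le a}$ be obtained from $U$ by setting the rows of norm greater than $a$ to zero, and put $U_a=U_{\le a}-U_{\le a/2}$. Nonzero rows have norm at least $n^{-4}$. Since $E$ is symmetric,
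\[
\inp E{UU^\top}=\sum_a\bigl(\inp E{U_aU_{\le a}^\top}+\inp E{U_aU_{\le a/2}^\top}\bigr),
\]
where $a$ runs over the powers of two in $[n^{-4},1]$. The matrix $U_a$ has at most $4/a^2$ nonzero rows, and all the products in the definition of $\cU$ are submatrices of $UU^\top$. So both pairs lie in $\cU(a,\Lambda)$. There are at most $K\ell$ terms, and \eqref{noise} follows.
\end{proof}

\subsection{Analysis above the Threshold (Theorem \ref{thm:main}(a))}

Here $\kappa=0$ and $\tau=(p+q)/2$. Also $\zeta\le K_0^{-1/2}$, so $\zeta$ is as small as we wish. By \eqref{eps},
\begin{equation}\label{Bdec}
B:=W-\tau J=\tfrac\delta2(J_\inn-J_\out)+N+\Gamma E\Gamma-p\Gamma^2,\qquad \|N\|_\infty\le K\zeta\delta .
\end{equation}
We first construct the candidate solution. The proof uses the leave-one-out method \citep{abbe2020,deng2021}.

\begin{lemma}\label{lem:loo}
With high probability the following holds for every $k$. The diagonal block of $B$ on $V_k$ has largest eigenvalue at least $\theta/2-K\zeta\theta$, and its other eigenvalues are at most $K\zeta\theta$. It has a leading unit eigenvector $u_k$ with all entries in $[1/(2\sqrt m),2/\sqrt m]$. After $u_k$ is extended by zero,
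\[
\|E\Gamma u_k\|_\infty\le K\zeta\theta/\sqrt m .
\]
\end{lemma}

\begin{proof}
Restrict $A,B,W,\Gamma$ to $V_k\times V_k$, and put $v=\one/\sqrt m$. By \eqref{Bdec} and \eqref{ops}, $\|B-\frac\theta2vv^\top\|_\op\le K\zeta\theta$. This proves the eigenvalue bounds. It also shows that $u=u_k$ can be chosen with $\|u-v\|_2\le K\zeta$.

Fix any vertex $i$ of the graph. Use primes for the objects obtained after replacing row and column $i$ of the full adjacency matrix by their expectations. The bounds of the previous paragraph hold for $B'$ and $u'$ too. Moreover, $\Gamma'$ and $u'$ are independent of row $i$ of $E$. For $j\ne i$ we have $|\Gamma_j-\Gamma'_j|\le K|E_{ij}|/d$, and $|\Gamma_i-\Gamma_i'|\le\varepsilon$. Hence $\|\Gamma-\Gamma'\|_F\le K\varepsilon$.

By Bernstein's inequality, simultaneously for all $i,k$ with high probability,
\[
\Bigl|\sum_{j\in V_k}E_{ij}\Gamma'_ju'_j\Bigr|\le K\bigl(\sqrt{p\ell}+\ell\|u'\|_\infty\bigr).
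\]
Replacing $\Gamma'$ by $\Gamma$ changes the sum by at most $K\sqrt{mp}\,\varepsilon\|u'\|_\infty$. Since $\|u'\|_\infty\ge m^{-1/2}$, we obtain
\begin{equation}\label{loo}
\Bigl|\sum_{j\in V_k}E_{ij}\Gamma_ju'_j\Bigr|\le K\zeta\theta\|u'\|_\infty .
\end{equation}

Now write
\[
B-B'=\Gamma(A-A')\Gamma+(\Gamma-\Gamma')A'\Gamma+\Gamma'A'(\Gamma-\Gamma').
\]
The matrix $A-A'$ is zero if $i\notin V_k$, and otherwise consists of row and column $i$ of $E$. By \eqref{loo} and \eqref{rows}, the first term maps $u'$ to a vector of Euclidean norm at most $K\zeta\theta\|u'\|_\infty$. The row sums of $A'$, and so its spectral norm, are at most $Kmp$. The other two terms therefore give at most $K\varepsilon mp\|u'\|_\infty\le K\zeta\theta\|u'\|_\infty$.

If $\mu'$ is the leading eigenvalue of $B'$, then $(B-\mu'I)u'=(B-B')u'$. All eigenvalues of $B$ except the largest are at distance at least $\theta/4$ from $\mu'$. It follows that $\|u-u'\|_2\le K\zeta\|u'\|_\infty$, and in particular $\|u'\|_\infty\le2\|u\|_\infty$. Together with \eqref{loo} and \eqref{rows}, this gives
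\[
\Bigl|\sum_{j\in V_k}E_{ij}\Gamma_ju_j\Bigr|\le K\zeta\theta\|u\|_\infty\qquad\text{for every vertex }i .
\]
By \eqref{Bdec}, the eigenvalue equation $Bu=\mu u$ now yields $\|\mu u-\frac\theta2\inp vuv\|_\infty\le K\zeta\theta\|u\|_\infty$. Both $2\mu/\theta$ and $\inp vu$ are within $K\zeta$ of $1$. Hence $\|u-v\|_\infty\le K\zeta/\sqrt m$, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The matrix $Q=\sum_ku_ku_k^\top$ is ideal and nonnegative, and $\Phi(Q)=\inp{B_\inn}Q$. Its row sums are at most $2$. For $P\in\cP_R$ put
\[
X=(I-Q)P(I-Q),\qquad r=\Tr(X)=C-\inp PQ,\qquad \Psi=\delta\|P_\out\|_1+\theta r .
\]
On the diagonal blocks use $\|P_\inn\|_1\ge\inp J{P_\inn}$. The matrix $B_\inn$ commutes with $Q$, and $u_k^\top Pu_k\le1$. So the eigenvalue bounds of Lemma \ref{lem:loo} give $\inp{B_\inn}{P-Q}\le-\theta r/4$. Off the diagonal blocks, $W_\out=qJ_\out+N_\out+M$ with $M=\Gamma E_\out\Gamma$. Since $\tau-q=\delta/2$,
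\[
\Phi(P)-\Phi(Q)\le-\tfrac\theta4r-\bigl(\tfrac12-K\zeta\bigr)\delta\|P_\out\|_1+\inp MP .
\]
Next,
\[
\inp MP=\inp MX+\inp{MQ+QM-QMQ}P .
\]
The matrix $MQ+QM-QMQ$ vanishes on the diagonal blocks. By Lemma \ref{lem:loo} its entries are at most $K\zeta\theta/m=K\zeta\delta$ in absolute value. For small $\zeta$ we conclude that
\begin{equation}\label{basic}
\Phi(P)-\Phi(Q)\le-\Psi/4+\inp{E_\out}{\Gamma X\Gamma}.
\end{equation}

We claim that the last term is at most $\Psi/8$. If $s\ge K_0(C+\ell)$, then \eqref{ops} bounds it by $K\sqrt{np}\,r=K\sqrt{C/s}\,\theta r$, which is enough.

Otherwise $s\ge K_0(\sqrt R+1/p)\ell^4$. Since $Q$ is block diagonal, $X_\out=(I-Q)P_\out(I-Q)$, so $\|X_\out\|_1\le9\|P_\out\|_1$. Since $X\succeq0$, we have $\|X_\inn\|_1\le mr$. Thus $\Gamma X\Gamma$ is positive semidefinite of rank at most $R$, with $\ell_1$ norm at most $K\Psi/\delta$ and trace at most $K\Psi/\theta$. Theorem \ref{thm:noise}, applied to $E_\out$, and \eqref{ids} give
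\[
\inp{E_\out}{\Gamma X\Gamma}\le K\ell^2\left(\sqrt{\frac{1+p\sqrt R}{sp}}+\frac{\sqrt R}{s}\right)\Psi\le\frac\Psi8
\]
when $K_0$ is large. This proves the claim.

By \eqref{basic}, $\Phi(Q)-\Phi(P)\ge\Psi/8$ on $\cP_R$. Finally $\|P-Q\|_F^2\le2r$, which gives \eqref{growth} and uniqueness.
\end{proof}

\subsection{Analysis below the Threshold (Theorem \ref{thm:main}(b))}

The hypotheses force $C\ge\ell^2$, so $\varepsilon$ is as small as we wish and $np\ge\ell^3$. We first bound the value of an ideal solution. This lemma allows any $\kappa\ge0$, because we use it again for Theorem \ref{thm:shift}(b).

\begin{lemma}\label{lem:ideal}
If an ideal matrix $Q$ maximizes $\Phi$ over $\cP_R$, then
\[
\tau\le K(p+\kappa),\qquad \Phi(Q)\le(q+\kappa-\tau)n+KC\theta .
\]
\end{lemma}

\begin{proof}
Write $Q=\sum_ku_ku_k^\top$, and let $W_k$ be the block of $W$ on $V_k$. Replacing $u_k$ by another unit vector supported in $V_k$ preserves feasibility. So $u_k$ maximizes $u^\top W_ku-\tau\|u\|_1^2$ on the unit sphere. Let $\mu_k$ be the maximum value.

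Since $W_k$ is nonnegative, $|u_k|$ is also a maximizer. Its entries are strictly positive, so $(W_k-\tau J)|u_k|=\mu_k|u_k|$. Summing the coordinates gives $\mu_k\le b-\tau m$, where $b$ is the largest column sum of $W_k$. By \eqref{rows} and \eqref{eps}, $b\le m(q+\kappa)+K\theta$. Summing over $k$ bounds $\Phi(Q)$. A coordinate vector shows that $\mu_k\ge-\tau$, so $\tau\le b/(m-1)$.
\end{proof}

For the rest of this subsection $\kappa=0$, and we need only consider $\tau\le Kp$. The next lemma evaluates a matrix built from the edges at a set of hubs.

\begin{lemma}\label{lem:compete}
Fix a set $H$ of $h$ vertices, with complement $T$. Let $P\in\cP_R$ be a function of the submatrix $A_{TH}$. Suppose that the entries of $P_{TT}$ sum to $|T|$ and that $\|(P_{TT})_-\|_1\le C$. With high probability, for all $0\le\tau\le Kp$,
\[
\Phi(P)\ge(q-\tau)n-KC\theta+G,
\]
where
\[
G=2\inp{A_{TH}}{P_{TH}-\varepsilon|P_{TH}|}-Kp\bigl(h+\|P_{TH}\|_1+\|P_{HH}\|_1\bigr).
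\]
\end{lemma}

\begin{proof}
By \eqref{eps}, $\inp WP\ge\inp A{P-\varepsilon|P|}$. Condition on $A_{TH}$. Since $\|P\|_F^2\le C$, Bernstein's inequality allows us to replace $A_{TT}$ and $A_{HH}$ by their expectations at a cost of $K(\sqrt{pC\ell}+\ell)\le KC\theta$.

For $i\ne j$ we have $\EE A_{ij}(P_{ij}-\varepsilon|P_{ij}|)\ge qP_{ij}-K\delta|P_{ij}|$. Also $\|P_{TT}\|_1\le|T|+2C$ and $\Tr(P_{TT})\le C$. So the block $T\times T$, including its penalty, contributes at least
\[
(q-\tau)|T|-KC\theta\ge(q-\tau)n-ph-KC\theta .
\]
The block $H\times H$ contributes at least $-Kp\|P_{HH}\|_1$. The penalty on the two remaining blocks is at most $Kp\|P_{TH}\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Lemmas \ref{lem:ideal} and \ref{lem:compete}, it suffices to construct, with high probability, a matrix $P$ as in Lemma \ref{lem:compete} for which
\begin{equation}\label{goal}
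G\ge c\,c_0^{-1/2}\,C\theta .
\end{equation}
Put $h_0=\min\{R-1,\ C^2,\ \lfloor n/\ell\rfloor\}$. Then $h_0\ge C-1$, since $m\ge\ell$. Moreover $\min\{C,\sqrt R\}\le2\sqrt{h_0\ell}$, since $R\le n$.

\medskip\noindent\emph{Case 1: $p\sqrt{h_0}\ge1$.} Fix any set $H$ of $h=h_0$ vertices. In this case the hypothesis gives $s\le3c_0\sqrt h/\ell$.

Match the vertices of $T$ in pairs within their clusters, leaving at most one vertex of each cluster unmatched. There are at least $n/4$ pairs. Let $a_j$ be row $j$ of $A_{TH}$. Define the $|T|\times h$ matrix $Y$ with rows
\[
y_j=a_j-a_{j'},\qquad y_{j'}=-y_j
\]
for each pair $\{j,j'\}$, and zero rows for unmatched vertices. Then $Y^\top\one=0$ and $A_{TH}^\top Y=\frac12Y^\top Y$.

If we keep one row from each pair, the entries of $Y$ are independent, take values in $\{0,\pm1\}$, and have mean zero and variance between $p/2$ and $2p$. By Bernstein's inequality and Lemma \ref{lem:bvh}, with high probability,
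\[
c\,nhp\le\|Y\|_F^2\le Knhp,\qquad \|A_{TH}\|_F^2\le Knhp,\qquad \|Y\|_\op^2\le Knp,
\]
and for all $i,j$ in different pairs,
\begin{equation}\label{codeg}
|\inp{y_i}{y_j}|\le K(p\sqrt{h\ell}+\ell)\le Kp\sqrt h\,\ell .
\end{equation}

For a small absolute constant $c_1$, set
\[
w=\frac{C-1}h,\qquad \eta^2=\frac{c_1}{np\sqrt h\,\ell}.
\]
We have $1\ge w\ge1/(2\sqrt h)$, so $\eta^2\|Y\|_\op^2\le w/2$. Hence $\Sigma=(wI-\eta^2Y^\top Y)^{1/2}$ has its eigenvalues in $[\sqrt{w/2},\sqrt w]$. Let $U$ be the $n\times h$ matrix equal to $\Sigma$ on $H$ and to $\eta Y$ on $T$, and define
\[
P=\one_T\one_T^\top/|T|+UU^\top .
\]
Since $U^\top U=wI$ and $U^\top\one_T=0$, the nonzero eigenvalues of $P$ are $1$, once, and $w$, $h$ times. So $P\in\cP_R$.

The entries of $P_{TT}=J/|T|+\eta^2YY^\top$ sum to $|T|$. By \eqref{codeg}, only entries at matched pairs can be negative. Their total size is at most $\eta^2\|Y\|_F^2\le C$. Thus Lemma \ref{lem:compete} applies.

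Put $g=\eta\sqrt w\,nhp$. From $P_{TH}=\eta Y\Sigma$ we get
\[
\inp{A_{TH}}{P_{TH}}=\tfrac\eta2\Tr(Y^\top Y\Sigma)\ge cg,\qquad
\inp{A_{TH}}{|P_{TH}|}\le\|A_{TH}\|_F\|P_{TH}\|_F\le Kg .
\]
Using also $P_{HH}=wI-\eta^2Y^\top Y$,
\[
\|P_{TH}\|_1\le\sqrt{nh}\,\|P_{TH}\|_F\le\frac{Kg}{\sqrt p},\qquad
\|P_{HH}\|_1\le h+h\eta^2\|Y\|_\op\|Y\|_F\le h+\frac{Kg}{\sqrt p}.
\]
Now $g^2=c_1(C-1)np\sqrt h/\ell$. Since $\sqrt h\le C$ and $h\le n/\ell$, this gives $h\le Kg/\sqrt p$. Altogether $G\ge(c-K\varepsilon-K\sqrt p)g$, which is at least a constant multiple of $g$ if $p_0$ is small. Finally $(C\theta)^2=Csnp$, so
\[
\frac{g^2}{(C\theta)^2}\ge\frac{c\sqrt h}{s\ell}\ge\frac c{c_0}.
\]
This proves \eqref{goal}.

\medskip\noindent\emph{Case 2: $p\sqrt{h_0}<1$.} Now the hypothesis gives $s\le c_0\min\{C,1/p\}$. Fix a set $H$ of $h=\lfloor(C-1)/2\rfloor$ vertices, and let $k=\lfloor\min\{m,np\}/16\rfloor$.

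For each $z\in H$ in turn, choose a set $T_z$ of $k$ neighbors of $z$ and a set $T'_z$ of $k$ non-neighbors, among the vertices of $T$ not used so far. At least $n/2$ vertices are available at every step, and their edges to $z$ are independent of the earlier choices. By Chernoff's inequality all choices can be made with high probability. Define the orthonormal vectors
\[
v_z=\frac{\one_{T_z}+\one_{T'_z}}{\sqrt{2k}},\qquad w_z=\frac{e_z}{\sqrt2}+\frac{\one_{T_z}-\one_{T'_z}}{2\sqrt k}.
\]
Split the unused vertices of $T$ into $C-2h\in\{1,2\}$ nonempty sets. Let $P$ be the projection onto the span of their indicator vectors and all the $v_z,w_z$. Then $P\in\cP_C\subseteq\cP_R$, $P\one_T=\one_T$, and $P_{TT}$ is nonnegative. Moreover,
\[
\inp{A_{TH}}{P_{TH}}=\inp{A_{TH}}{|P_{TH}|}=h\sqrt{k/8},\qquad \|P_{TH}\|_1=h\sqrt{k/2},\qquad \|P_{HH}\|_1=h/2 .
\]
So $G\ge cC\sqrt k$ if $p_0$ is small. Since $k\ge c\,mp\min\{1/p,C\}\ge c\,\theta^2/c_0$, we again obtain \eqref{goal}.
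\end{proof}

\subsection{Analysis of the Shift (Theorems \ref{thm:penalty} and \ref{thm:shift})}

We will use the following consequence of $P^2=P$. If $P$ and $Q$ are projections and $\Delta=P-Q$, then
\begin{equation}\label{proj}
\Delta=Q\Delta+\Delta Q+\Delta^2 .
\end{equation}
We also need a quantitative form of the characterization of partition matrices.

\begin{lemma}\label{lem:stable}
Let $P\in\cP_C$ and $\eta=\|(I-P)\one\|_2+\|P_-\|_1$. If $\eta\le n^{-5}$, there is a partition matrix $\Pi$ with $C$ blocks such that $\|P-\Pi\|_\infty\le Kn^3\eta$.
\end{lemma}

\begin{proof}
Fix $i$, and let $t=P_{ij}$ be the largest entry of row $i$. Row sums are within $\eta$ of $1$, so $1/(2n)\le t\le1$. Since $P^2=P$,
\[
\sum_lP_{jl}(t-P_{il})=t\bigl((P\one)_j-1\bigr)\le\eta .
\]
The negative terms on the left sum to at least $-2\eta$. The term $l=i$ equals $t(t-P_{ii})$. So $t-P_{ii}\le6n\eta$. Similarly,
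\[
\sum_lP_{il}(t-P_{il})=t(P\one)_i-P_{ii}\le7n\eta,
\]
so each term of this sum is at most $9n\eta$. Therefore every $P_{il}$ is within $\rho=Kn^2\eta$ of either $0$ or $P_{ii}$, and $P_{ii}\ge1/(3n)$.

Write $i\sim l$ if $P_{il}>\rho$. The squared distance between columns $i$ and $l$ is $P_{ii}+P_{ll}-2P_{il}$. It is at most $2\rho$ if $i\sim l$, and at least $1/(2n)$ otherwise. Hence $\sim$ is an equivalence relation. If $T$ is the class of $i$, the row sum shows that $|T|P_{ii}$ is within $Kn\rho$ of $1$. So the partition matrix of the classes is within $Kn\rho$ of $P$ in every entry. Comparing traces shows that there are $C$ classes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:penalty}]
Let $a_i=\sum_jA_{ij}$ and $M=n\kappa D^{-1/2}SD^{-1/2}-\kappa J$. Since $d_i=n\kappa+a_i$,
\[
M_{ij}=A_{ij}-\frac{a_i+a_j}{2n}+O(1/\kappa).
\]
A projection satisfies $\|P\|_1=\inp JP+2\|P_-\|_1$ and $\inp JP=n-\|(I-P)\one\|_2^2$. So \eqref{SSC} with $\lambda=1/(2n)$ is equivalent to maximizing
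\[
\phi(P)=\inp MP-\tfrac\kappa2\|(I-P)\one\|_2^2-\kappa\|P_-\|_1
\]
over $\cP_C$. Every partition matrix $\Pi'$ has $\phi(\Pi')=\inp A{\Pi'}-\frac1n\sum_ia_i+O(n/\kappa)$.

Let $P$ be a maximizer. Since $|\inp M\cdot|\le Kn^2$ on $\cP_C$, comparison with a partition matrix gives $\eta\le Kn^{-9}$, with $\eta$ as in Lemma \ref{lem:stable}. That lemma provides $\Pi$ with $\|P-\Pi\|_F\le Kn^{-5}$. For every $\Pi'$ with $C$ blocks,
\[
\phi(\Pi')\le\phi(P)\le\inp MP\le\phi(\Pi)+Kn^{-4}.
\]
This proves the near-optimality of $\Pi$.

It remains to show that $P$ is exactly block diagonal. Take blocks with respect to $\Pi$. Each diagonal block of $P$ has exactly one eigenvalue above $1/2$, with a unit eigenvector $u_k$ whose entries are at least $1/(2\sqrt n)$. Put $Q=\sum_ku_ku_k^\top$ and $\Delta=P-Q$.

The matrix $Q$ is obtained by rounding each eigenvalue $x\in[0,1]$ of $P_\inn$ to the nearer of $0$ and $1$, which moves it by at most $2(x-x^2)$. Since $P_\inn-P_\inn^2=(P_\out^2)_\inn$, we get $\|P_\inn-Q\|_F\le2\|P_\out\|_F^2$. Therefore
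\[
\|\Delta\|_F\le2\|P_\out\|_F\le Kn^{-5}.
\]
By \eqref{proj}, $Q\Delta Q=-Q\Delta^2Q$. With $u=\sum_ku_k$, it follows that
\[
u^\top P_\out u=-\sum_{k\ne l}u_k^\top\Delta^2u_l=\sum_k\|\Delta u_k\|_2^2-\|\Delta u\|_2^2\le\|\Delta\|_F^2 .
\]
The entries of $u$ lie in $[1/(2\sqrt n),1]$, so $\|P_\out\|_1\le Kn(\|P_-\|_1+\|\Delta\|_F^2)$. The quadratic term can be absorbed, and we obtain $\|\Delta\|_F\le Kn\|P_-\|_1$. Since $Q$ is nonnegative,
\[
\phi(Q)-\phi(P)\ge\kappa\|P_-\|_1-Kn\|\Delta\|_F-\tfrac\kappa2\bigl(2\eta\sqrt n\,\|\Delta\|_F+n\|\Delta\|_F^2\bigr)\ge\tfrac\kappa2\|P_-\|_1 .
\]
Optimality of $P$ forces $P_-=0$, and hence $P=Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
(a) Let $\Pi^*$ be the matrix of the true partition, let $\Pi\ne\Pi^*$ be another partition matrix with $C$ blocks, and put $\Delta=\Pi-\Pi^*$. By Theorem \ref{thm:penalty} it suffices to show that $\inp A\Delta<-n^{-3}$ for all such $\Pi$. Since $\Delta\one=0$ and $\Tr(\Delta)=0$, we have $\inp{\EE A}\Delta=-\frac\theta2\|\Delta\|_F^2$.

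A column of $\Delta$ has the form $x=\one_T/|T|-\one_{V_k}/m$. With $b=\min\{|T|,m\}$, direct computation gives
\begin{equation}\label{cols}
\|x\|_2^2=\frac{|T\triangle V_k|}{|T|\,m},\qquad \|x\|_1\le\min\{2,\ 2b\|x\|_2^2\},\qquad \|x\|_\infty\le\frac1b .
\end{equation}
Bernstein's inequality and a union bound show that, with high probability, all vertex sets with $|T_1|\ge|T_2|$ satisfy
\[
|\one_{T_1}^\top E\one_{T_2}|\le K|T_1|\bigl(\sqrt{p\ell|T_2|}+\ell\bigr).
\]
The vector $x$ takes at most three nonzero values. Summing over pairs of its level sets and using \eqref{cols}, we get
\[
|x^\top Ex|\le K\|x\|_1\bigl(\sqrt{p\ell}\,\|x\|_2+\ell\|x\|_\infty\bigr)\le K\bigl(\sqrt{mp\ell}+\ell\bigr)\|x\|_2^2\le K\zeta\theta\|x\|_2^2 .
\]
Summing over the columns gives $|\inp E{\Delta^2}|\le K\zeta\theta\|\Delta\|_F^2$. Also $\|E\Pi^*\|_\infty\le K\zeta\delta$ by \eqref{rows}, and $\|\Delta\|_1\le2m\|\Delta\|_F^2$ by \eqref{cols}. So \eqref{proj} yields $|\inp E\Delta|\le K\zeta\theta\|\Delta\|_F^2$. For large $K_0$,
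\[
\inp A\Delta\le-\tfrac\theta4\|\Delta\|_F^2\le-n^{-2}.
\]

(b) Again $C\ge\ell^2$, so $\varepsilon$ is small. Let $\bar a$ be the average degree of $A$, and let $L_A=\mathrm{Diag}(A\one)-A$. We have $A\succeq-(p+\|E\|_\op)I$ and $L_A\one=0$. By \eqref{rows} and \eqref{ops},
\[
0\preceq L_A\preceq b\,(I-J/n),\qquad b=\bar a+K\sqrt{np\ell}\le2np .
\]
For a small absolute constant $c_1$, put
\[
\eta=c_1\min\Bigl\{\frac C{n\sqrt{np\ell}},\ \frac1{np}\Bigr\},\qquad P_0=\frac Jn+\eta\bigl(b\,(I-J/n)-L_A\bigr).
\]
Then $\eta b\le1$, $0\preceq P_0\preceq I$, $P_0\one=\one$, and $\Tr(P_0)\le1+\eta n(b-\bar a)\le C$. The off-diagonal entries of $P_0$ are $(1-\eta b)/n+\eta A_{ij}\ge0$. Choose $t\in[0,1/m]$ so that $P=(1-t)P_0+tI$ has trace $C$. This matrix is feasible for \eqref{convex}, it is nonnegative, and $\|P\|_1=n$. Moreover,
\[
\inp AP=(1-t)\,\bar a\,\bigl(1+\eta(n-b)\bigr).
\]
We have $\bar a\ge\max\{nq-KC\theta,\ np/4\}$, and $b\le n/2$ if $p_0\le1/4$. By \eqref{eps}, for all $\kappa,\tau\ge0$,
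\begin{align*}
\Phi(P)&\ge(1-\varepsilon)\bigl(\inp AP+\kappa n\bigr)-\tau n\\
&\ge(q+\kappa-\tau)n-KC\theta+c\,C\theta\min\Bigl\{\sqrt{\frac C{s\ell}},\ \frac1\delta\Bigr\}.
\end{align*}
If $c_0$ and $p_0$ are small, this exceeds the bound of Lemma \ref{lem:ideal}. Hence no ideal matrix is optimal.
\end{proof}

\end{document}
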